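# Bounding Computations: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for each simulation must decide when it has simulated enough. Hay, Russell, Tolpin and Shimony showed that, when a Bernoulli arm with a uniform prior is compared with an arm of known value $\lambda$ at cost $c$ per simulation, the optimal policy stops once the number of simulations reaches $\lambda(1-\lambda)/c-3$. Their proof maximizes the gain of the myopic policy over belief states, then transfers the result to the optimal policy. We give a proof that needs neither step. After an affine function is subtracted from the reward, a single use of convexity bounds the gain from any number of further simulations, whatever their outcomes. Separately, we show that the bound needs rounding only when it is less than one.

## 1 Introduction

Many planning and game-playing programs evaluate their options by simulation. Each simulation may improve the eventual choice, but each has a cost, so the program faces a *metalevel* problem of deciding how long to deliberate. The decision-theoretic treatment of this problem goes back to Matheson (1968) and Russell and Wefald (1991). Hay et al. (2012) cast its Monte Carlo form as a Bayesian *selection problem*, a framework developed further by Hay (2016).

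An optimal metalevel policy need not have any deterministic bound on its running time. The finite sampling bound of Hay et al. (2012, Theorem 10) shows that it does have one in the one-armed Bernoulli model. This reduces an infinite decision problem to a finite one, and is what makes their blinkered policy computable.

Their argument has two parts. The first writes out the expected gain from exactly one more simulation, a piecewise quadratic function of the posterior mean, and maximizes it. The second is a general result (their Theorem 9): if the myopic policy stops throughout a set of states closed under transitions, so does the optimal policy. This is proved by summing one-step inequalities up to a random time, as in the monotone case of optimal stopping (Chow et al., 1971). Related work in statistics includes the bounds of Ray (1965) on the maximum sample size of Bayes sequential procedures, and the study of comparison with a known standard by Xie and Frazier (2013).

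Another line of work bounds the value of a stopping problem by subtracting a martingale from the reward and then arguing path by path (Davis and Karatzas, 1994; Rogers, 2002; Haugh and Kogan, 2004). We borrow this idea. Our observation is that, for the present problem, it suffices to subtract $1-\lambda$ times the posterior mean. What remains, up to a constant, is the check function of Koenker and Bassett (1978), which is convex and takes values in $[0,\lambda(1-\lambda)]$. For $\lambda=1/2$ this is the familiar rewriting of a maximum through an absolute difference, used in sequential sampling by Fudenberg et al. (2015), among others.

Section 2 gives the resulting proof. It compares an arbitrary policy directly with stopping, and uses no myopic policy, transition probabilities, or maximization over states. It recovers everything the original argument establishes, with the same constants. Section 3 is a supplement on a point which that argument leaves open: whether the bound has to be rounded up to an integer.

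## 2 On optimal stopping with one unknown arm

We begin with the model of Hay et al. (2012).

**Definition 1.** In the **one-armed Bernoulli problem**, an agent chooses between a known arm of expected utility $\lambda\in[0,1]$ and an unknown arm of expected utility $\Theta\sim\mathrm{Uniform}[0,1]$. Before choosing, it may perform **computations** at cost $c>0$ each. Given $\Theta$, their outcomes are independent $\mathrm{Bernoulli}(\Theta)$ variables.¹

In a state with $s$ successes in $n$ computations, the posterior of $\Theta$ is $\mathrm{Beta}(s+1,n-s+1)$, with mean
$$
\mu=\frac{s+1}{n+2},
$$
so stopping earns $\max(\lambda,\mu)$. A **policy** decides, from the outcomes so far, whether to stop. If, started in this state, it performs a random number $N$ of further computations and ends with posterior mean $\mu'$, its **value** is
$$
\mathbb{E}[\max(\lambda,\mu')-cN].
$$
All expectations are conditional on the starting state. A policy that computes forever with positive probability has value $-\infty$, so we consider only policies that stop almost surely. The **optimal policy** maximizes the value from every state, and stops in case of a tie.

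The outcome sequences at which a policy stops form a countable partition of the sample space, up to a null set, and $\mu'$ is the conditional mean of $\Theta$ on each part. The law of total expectation therefore gives
$$
\mathbb{E}[\mu']=\mu. \tag{1}
$$
This is all the probability we need.

**Theorem 2** (Hay et al., 2012). *In the one-armed Bernoulli problem, stopping is optimal in every state with*
$$
n\ \ge\ \frac{\lambda(1-\lambda)}{c}-3. \tag{2}
$$
*Hence the optimal policy performs at most $\lambda(1-\lambda)/c-3\le 1/(4c)-3$ computations, with the bounds rounded up to nonnegative integers.*

*Proof.* Split the terminal reward as
$$
\max(\lambda,x)=h(x)+(1-\lambda)x+\lambda^2,
\qquad
h(x)=\max\{(1-\lambda)(\lambda-x),\ \lambda(x-\lambda)\}.
$$
The function $h$ is convex, and $0\le h\le\lambda(1-\lambda)$ on $[0,1]$.

Run any policy from a state satisfying (2). Let $\overline X\in[0,1]$ be the average of the $N$ new outcomes, with $\overline X=0$ if $N=0$. Then
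$$
\mu'=(1-w)\mu+w\overline X,
\qquad
w=\frac{N}{n+2+N}\le\frac{N}{n+3}.
$$
By convexity and (2), whatever the outcomes,
$$
h(\mu')\ \le\ (1-w)h(\mu)+w\,h(\overline X)\ \le\ h(\mu)+\frac{\lambda(1-\lambda)}{n+3}\,N\ \le\ h(\mu)+cN. \tag{3}
$$
Take expectations and add back the affine part, whose expectation is unchanged by (1):
$$
\mathbb{E}[\max(\lambda,\mu')-cN]\ \le\ \max(\lambda,\mu).
$$
So no policy does better than stopping. The second claim follows because each computation increases $n$ by one, ties are resolved by stopping, and $\lambda(1-\lambda)\le 1/4$. ∎

The comparison with stopping does not presuppose that an optimal policy exists. Only finitely many states violate (2), and backward induction on those states constructs one.

Condition (2) is exact in states with $\mu=\lambda$, where a single computation gains precisely $\lambda(1-\lambda)/(n+3)$ in expectation. For a general $\mathrm{Beta}(\alpha,\beta)$ prior, the same proof applies with $n+\alpha+\beta$ in place of $n+2$, and the threshold becomes $\lambda(1-\lambda)/c-(\alpha+\beta+1)$.

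¹ Hay et al. also allow simulations of the known arm. Their outcomes are independent of everything else. For each fixed sequence of these outcomes, a policy that uses them can be imitated by one that skips them and saves $c$ each time. An optimal policy therefore never uses them, and we omit them.

## 3 Rounding effects

Condition (2) is the conclusion reached in the proof of Hay et al. (their Equation (5)), but their theorem is printed without rounding. Some qualification is clearly needed when $\lambda(1-\lambda)/c-3$ is negative. It can also be needed when this number is positive:

**Example 1** (Rounding). Let $\lambda=1/2$ and $c=1/13$, so that $\lambda(1-\lambda)/c-3=1/4$. Stopping at once earns $1/2$, while computing once earns
$$
\tfrac12\cdot\tfrac23+\tfrac12\cdot\tfrac12-\tfrac1{13}=\tfrac12+\tfrac1{12}-\tfrac1{13}>\tfrac12 .
$$
The optimal policy therefore performs a computation, exceeding the unrounded bound.

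However, the printed bound holds literally whenever it is at least one. This goes beyond what the original argument gives, and follows from examining the end of a longest run:

**Theorem 3.** *Started with no observations, the optimal policy for the one-armed Bernoulli problem performs at most $\max\{1,\ \lambda(1-\lambda)/c-3\}$ computations.*

*Proof.* By Theorem 2 there is a longest run, with $M$ computations, say. Suppose $M\ge2$, and let its last two computations be performed in states $P$ and $Q$, in that order.

Exchanging successes with failures, and $\lambda$ with $1-\lambda$, changes the terminal reward only by the affine term $1-\lambda-\mu$. By (1) this preserves the ranking of policies. We may thus assume that $Q$ follows $P$ by a failure, whose probability we call $q>0$.

Let the posterior at $Q$ be $\mathrm{Beta}(a,b)$, put $r=a+b+1=M+2$, and write $\lambda=(a+x)/r$. The last computation leads to mean $(a+1)/r$ with probability $a/(r-1)$, and to mean $a/r$ with probability $b/(r-1)$. It would gain nothing unless $\lambda$ lay strictly between these means, so $0<x<1$.

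A success at $P$ is followed by at most one more computation, so it leaves a final mean of at least $(a+1)/r>\lambda$. Starting from $P$, then, the known arm is chosen only after two failures.

From $Q$, the policy does better than choosing the known arm at once. From $P$, it does better than choosing the unknown arm at once, and its expected cost is at least $2qc$. Using (1), these two comparisons give
$$
\frac{a}{r-1}\cdot\frac{1-x}{r}>c,
\qquad
q\cdot\frac{b}{r-1}\cdot\frac{x}{r}>2qc .
$$
With $K=cr(r-1)$, they read $a(1-x)>K$ and $bx>2K$. Since $a\ge1$,
$$
\begin{aligned}
r^2\lambda(1-\lambda)&=(a+x)(b+1-x)\\
&=(a+1)\,bx+(b+1)\,a(1-x)+x(1-x)\\
&>(2a+b+3)K\ \ge\ (r+3)K .
\end{aligned}
$$
Dividing by $cr^2$ yields $\lambda(1-\lambda)/c>r+2-3/r\ge r+1=M+3$. ∎

## 4 Conclusion

The finite sampling bound for the one-armed Bernoulli problem follows from the single inequality (3), which also accounts for its constants. Once an affine term common to all policies is removed, the reward varies over a range of $\lambda(1-\lambda)$, and $N$ new outcomes carry weight at most $N/(n+3)$ in the posterior mean.

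The proof uses the model only through the boundedness of the outcomes and the weighted-average form of the posterior mean. That form is shared by conjugate priors in exponential families (Diaconis and Ylvisaker, 1979). A natural next question is whether an equally direct argument can handle unbounded outcomes, as in normal sampling.
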